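# Understanding and Bounding the Order-Space Complexity of Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model (MDM) must predict tokens in every order, whereas a σ-ARM is an autoregressive model for one fixed order σ. Hong et al. (2026) observed that an any-order model eventually matches σ-ARMs with random σ. We ask how far this finding extends when models are measured by Boolean circuit size. Suppose that a length-$L$ source is invariant under cyclic shifts by $k$, and that its σ-ARMs read windows of $k$ tokens. We show that an MDM matches their average loss within $\varepsilon+1/k$ per bit, at a size overhead of $2^{o(k)}\max\{1,2^{\Phi(\varepsilon)k}/L\}$, where

$$\Phi(\varepsilon)=(1+\varepsilon)\log_2\frac{2}{1+\varepsilon}+\varepsilon\log_2\varepsilon .$$

If one-way functions exist, this exponent is optimal for tokens of $2^{O(k)}$ bits. Under an additional sparse-LPN assumption, we give a superpolynomial separation with binary tokens. Almost every fixed order has a polynomial-size model with nearly optimal loss, yet every polynomial-size any-order model pays a constant more per token.

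## 1 Introduction

MDMs learn language more slowly than left-to-right autoregressive models (ARMs). Hong et al. [1] distinguish two possible causes. A random order fits the local dependencies of text poorly. An any-order model must also serve all $L!$ orders at once, a burden they call *order-space complexity*.

To separate these causes, they compare a σ-ARM, trained on one fixed random order, with an any-order ARM (AoARM). The two eventually reach the same loss, well above that of the left-to-right model. Their Finding 1 therefore points to locality bias. Their Proposition 3.1 shows that all these frameworks have the same optimal loss at infinite capacity.

Neither statement says what serving all orders can cost at finite capacity. Known hardness results for MDMs [2] do not say so either, because they compare random masks with one favorable order. This leaves the following question:

> *If a typical fixed order has a small model, how large must a model for all orders be?*

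We first show that **locality limits the cost of order-space complexity** (Theorem 3.1). On a shift-invariant source, one random permutation already contains $L/k$ independent orders of a length-$k$ window. If σ-ARMs read only such windows, a library of them can be wired into an MDM. For sufficiently short windows, a single σ-ARM is enough.

Second, we show that **this construction has the optimal exponent** (Theorem 4.1). The lower bound assumes one-way functions and uses tokens of $2^{O(k)}$ bits. It holds even though every one of the $L!$ orders has a small, nearly optimal model.

Third, we give **separations with binary tokens** (Theorem 4.2), in which almost every fixed order is easy. One-way functions give a polynomial size gap. Sparse LPN, in a public-key parameter regime, gives a superpolynomial one.

The lower bounds apply to all circuits of the stated size. No choice of architecture, optimizer or time-sampling distribution avoids them.

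## 2 Background

### 2.1 Preliminaries

Related work is discussed in Appendix A.

**Notation.** A source is a distribution of sequences $\mathbf x=(x^1,\dots,x^L)$ with tokens $x^i\in\{0,1\}^B$. Logarithms have base 2. For an order σ, let $\mathbf x^{<_\sigma i}$ be the masked sequence that shows exactly the positions preceding $i$.

**Models.** A model $q$ is a Boolean circuit of fan-in two. It receives a target position, a masked sequence and a candidate token. It outputs a binary fraction, and these outputs form a probability distribution over the candidates. Size counts all nodes, including inputs and outputs. Thus a model of size $s$ has $s\ge LB$ and can be described with $O(s\log s)$ bits. Its loss in order σ is

$$\mathcal L(q,\sigma)=\frac1{LB}\,\mathbb E_{\mathbf x}\sum_{i=1}^L-\log q(x^i\mid i,\mathbf x^{<_\sigma i}).$$

Uniform guessing has loss 1. No model has loss below $H(\mathbf x)/(LB)$, which we call the entropy of the source.

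**Fixed-order and any-order models.** A σ-ARM is judged on one order, and its circuit may depend on that order. An MDM is one circuit judged by $\mathbb E_\sigma\mathcal L(q,\sigma)$ for uniform σ. This is the normalized negative ELBO of a time-agnostic MDM [2, 3]. An AoARM is judged in the same way but also receives σ as input. *Any-order model* means an MDM or an AoARM.

**Locality.** Let $k\ge2$ divide $L$, and read positions modulo $L$. Fix intervals $W_i\ni i$ of length $k$ with $W_{i+k}=W_i+k$. A model is *$k$-local* if its prediction at $i$ depends on the masked sequence only through $W_i$. Sliding windows and consecutive blocks are both examples. For $k=L$, locality and invariance under shifts by $k$ impose no restriction.

### 2.2 Hardness Assumptions

**Assumption 1.** One-way functions secure against polynomial-size circuits exist.

By [4], for every polynomial output length there is then a polynomial-time generator $G$ with the following property. For a uniform λ-bit key κ, circuits of size $\mathrm{poly}(\lambda)$ distinguish $G(\kappa)$ from uniform with negligible advantage.

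**Assumption 2 (sparse LPN).** There are constants $d\ge3$, $\beta\in(0,1)$ and

$$\mu_0:=\tfrac d2-\beta\left(\tfrac d2-1\right)<\mu<\tfrac d2$$

for which the following holds. Draw a uniform sequence of $m=\lceil n^\mu\rceil$ distinct $d$-subsets $e\subset[n]$ and a uniform $\phi\in\{0,1\}^n$. Set

$$\xi_e=\eta_e\oplus\bigoplus_{v\in e}\phi_v,\qquad \eta_e\sim\mathrm{Bernoulli}(n^{-\beta})\text{ independently}.\tag{1}$$

Given the subsets, polynomial-size circuits distinguish $(\xi_e)$ from uniform bits with advantage $o(1)$.

One candidate is $d=3$, $\beta=0.2$, $\mu=1.45$. This uses more equations than the $O(n^{1.4})$ of Applebaum, Barak and Wigderson [5], but stays below the conjectured threshold $n^{1.5}$. The low-noise attack of Dao and Jain [6] would need about $n^{2.6}$ equations at this noise rate. Only Theorem 4.2(b) uses Assumption 2.

## 3 Why One Random Order Can Be Enough

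An MDM can answer a query by ignoring $g$ visible tokens and calling a σ-ARM that expects the remaining pattern. The number of patterns needed is governed by

$$C(k,g)=\max_{g\le j\le k}\frac{\binom{k}{j-g}}{\binom{j}{j-g}}=\max_{g\le j\le k}\frac{k!\,g!}{j!\,(k+g-j)!}.$$

The maximum is attained at $j=\lceil(k+g)/2\rceil$. For fixed $\varepsilon\in(0,1)$, Stirling's formula gives

$$C(k,\lfloor\varepsilon k\rfloor)=2^{(\Phi(\varepsilon)+o(1))k}.\tag{2}$$

The function Φ decreases continuously and strictly from $\Phi(0)=1$ to $\Phi(1)=0$.

**Theorem 3.1.** *Let the source be invariant under cyclic shifts by $k$. For each σ, let $q_\sigma$ be a $k$-local σ-ARM of size at most $s$. For an integer $0\le g<k$, put*

$$R=\left\lceil 4k^4\,C(k,g)/L\right\rceil .$$

*There is an MDM of size $O(R(s+kL))$, consisting of $R$ of these σ-ARMs and a routing circuit, whose loss is at most*

$$\mathbb E_\sigma\mathcal L(q_\sigma,\sigma)+\frac{g+1}{k}.$$

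The proof is in Appendix B.1. Since $L\le s$, taking $g=\lfloor\varepsilon k\rfloor$ gives the size overhead

$$2^{o(k)}\max\{1,\;2^{\Phi(\varepsilon)k}/L\}.\tag{3}$$

This bound does not depend on the vocabulary size.

> **Finding A.** On a shift-invariant source with $k$-local σ-ARMs, one fixed order can serve all orders at extra loss $(g+1)/k$ once $L\ge4k^4C(k,g)$.

## 4 Why Order-Space Complexity Can Dominate

Our examples consist of independent, identically distributed blocks of length $k$, and the blocks serve as windows. Each block contains a redundant codeword padded by $G(\kappa)$, together with short hints about the key κ. Using a hint requires stored information. A σ-ARM knows which hints will arrive first and stores what those hints require. An any-order model must be ready for all of them.

### 4.1 A Matching Lower Bound

**Theorem 4.1.** *Suppose Assumption 1 holds, and fix $\varepsilon,\delta\in(0,1)$. Let $k\to\infty$, and let $L\le2^k$ be a multiple of $k$. There are sources of i.i.d. length-$k$ blocks with $B=2^{O(k)}$, and sizes $s=2^{O(k)}$, such that:*

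1. *The entropy is $\frac{1-\varepsilon}2+o(1)$. Every order σ has a $k$-local σ-ARM of size at most $s$ and loss $\frac{1-\varepsilon}2+o(1)$.*
2. *Every any-order model of size at most $s\cdot2^{(\Phi(\varepsilon)-\delta)k}/L$ has loss at least $\frac{1+\varepsilon}2-o(1)$.*

The proof is in Appendix B.3. Because Φ is continuous, applying the theorem with a slightly larger ε shows that no smaller constant can replace $\Phi(\varepsilon)$ in (3).

> **Finding B.** In the setting of Theorem 3.1, under Assumption 1 and with unrestricted vocabulary, the worst-case overhead for extra loss ε has a threshold at $k=\log L/\Phi(\varepsilon)$. A constant factor below it, one σ-ARM suffices. Above it, the overhead grows as $2^{(\Phi(\varepsilon)+o(1))k}/L$.

### 4.2 Separations with Binary Tokens

The next result removes the large vocabulary. It concerns a random fixed order, as in the experiment of [1].

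**Theorem 4.2.** *Suppose Assumption 1 holds, and fix $0<a<b<1$. In each case below, there is a family of binary sources of i.i.d. blocks, with block length $k\to\infty$ and entropy $a+o(1)$. For some $s=\mathrm{poly}(L)$, the left-to-right order and a $1-o(1)$ fraction of all orders have $k$-local σ-ARMs of size at most $s$ and loss $a+o(1)$.*

*(a) Fix $0<\theta<\log b/\log a$ and take $L=k$. Every any-order model of size at most $L^\theta s$ has loss at least $b-o(1)$.*

*(b) Suppose also that Assumption 2 holds and that $a>b^\gamma$, where $\gamma=(d-\mu_0)/(d-\mu)>1$. Take $L$ to be any fixed positive integer power of $k$. Every any-order model of polynomial size has loss at least $b-o(1)$.*

The proof is in Appendix B.4. In (a), the two losses can be $0.01$ and $0.99$. Alternatively, θ can be arbitrarily close to 1 with a smaller constant gap. In (b), taking $b$ small makes the ratio $b/a$ as large as desired.

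> **Finding C.** Under Assumptions 1 and 2, the equality of optimal losses in Proposition 3.1 of [1] fails at polynomial capacity. It can fail even when a random fixed order is as good as left-to-right, so that the whole gap comes from order-space complexity.

## 5 Conclusion

For local models of shift-invariant sources, short windows let one random order stand in for all orders. Assuming one-way functions, we determined the exact exponent at which this guarantee deteriorates over unrestricted vocabularies. Under sparse LPN as well, no polynomial overhead suffices in general, even for binary tokens. Appendix C discusses limitations.

## Appendix A. Related Work

**Fixed orders and all orders.** The closest works are [1] and [2]. Both report that any-order models perform similarly to models for a random fixed order. Kim et al. [2] also construct sources with an easy natural order and hard masked subproblems, under conjectures such as the 1RSB cavity prediction. Those results do not supply a small, nearly optimal model for a random fixed order. Our separations must supply one while keeping the any-order problem hard.

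**Other effects of order.** Cryptographic examples in which the generation order matters appear in [10, 11]. Yang et al. [12] give a capacity separation for shared output features, and Shih et al. [13] reduce the set of conditionals that an any-order model trains on. To our knowledge, neither the exponent Φ nor a separation of typical fixed orders from any-order models for unrestricted circuits appears in earlier work.

**Techniques.** Several ingredients are classical:

- The library in Theorem 3.1 is a random covering in the style of [14].
- Lemma B.1 is a Shearer-type inequality, used as in bounded-storage cryptography [15].
- Lemma B.2 expresses the incompressibility of pseudorandom strings [16].
- Sharing a short key that encrypts a long payload follows [17].
- Short even covers serve as refutation witnesses in [9] and as decryption keys in [5]. We obtain them from the hypergraph Moore bound [7, 8].

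Listing all sparse constraints, so that the mask selects a random instance, appears in [2]. We split each constraint over many positions, which moves the hard regime to a constant-length interval of mask rates.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Let $T_\sigma(i)$ be the set of residues modulo $k$ of the positions in $W_i$ that precede $i$. For uniform σ, its size is uniform on $\{0,\dots,k-1\}$. Given its size, it is a uniform subset of the $k-1$ residues other than that of $i$. Define

$$c(\sigma,i)=B^{-1}\,\mathbb E_{\mathbf x}\big[-\log q_\sigma(x^i\mid i,\mathbf x^{<_\sigma i})\big]\ge0 .$$

**Construction.** Draw independent uniform orders $\sigma_1,\dots,\sigma_R$. Consider a query with target $i$. Let $S$ be the set of residues of the visible positions in $W_i$, and let $j=|S|$. If $j<g$, predict uniformly.

Otherwise, call a pair $(\ell,i')$ with $i'\equiv i\pmod k$ a *match* if $T_{\sigma_\ell}(i')$ is a subset of $S$ of size $j-g$. Put

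$$\pi_j=\binom j{j-g}\Big/\binom{k-1}{j-g}\ \ge\ \frac1{C(k,g)}.$$

The windows $W_{i'}$ with $i'\equiv i$ are disjoint, so their relative orders are independent. Hence the $RL/k$ pairs match independently, each with probability $\pi_j/k$. The number $Z$ of matches is binomial with mean

$$z_j=RL\pi_j/k^2\ge4k^2.$$

For each $j$, draw an independent uniform $J_j\in\{1,\dots,\lceil z_j\rceil\}$. If $Z<J_j$, predict uniformly. Otherwise, take the $J_j$-th match $(\ell,i')$. Shift the window to $W_{i'}$, mask the residues outside $T_{\sigma_\ell}(i')$, and call $q_{\sigma_\ell}$ with target $i'$. The selection does not depend on token values. By locality and shift invariance, the normalized expected cost of this call is $c(\sigma_\ell,i')$.

**Loss.** Since $\operatorname{Var}Z\le z_j$,

$$\Pr[Z<J_j]=\frac{\mathbb E(\lceil z_j\rceil-Z)_+}{\lceil z_j\rceil}\le\frac{1+\sqrt{z_j}}{z_j}\le\frac1k .$$

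Given the library and $S$, each match is selected with probability at most $1/z_j$. A uniform $S$ of size $j$ contains a given set of size $j-g$ with probability $\pi_j$. Thus the expected cost, given $i$ and $j\ge g$, is at most

$$\frac1k+\frac{R\pi_j}{z_j}\sum_{i'\equiv i}\mathbb E_\sigma\big[\mathbf 1\{|T_\sigma(i')|=j-g\}\,c(\sigma,i')\big].$$

Here $R\pi_j/z_j=k^2/L$. Averaging over the uniform $j$ gives at most

$$\frac{g+1}k+\frac kL\sum_{i'\equiv i}\mathbb E_\sigma c(\sigma,i').$$

Averaging over $i$ gives the claimed bound in expectation. Fix a library and values $J_j$ that attain it.

**Size.** Extracting the window, masking it and repeating it periodically takes $O(LB+kL)$ gates. All match tests together take $O(kRL)$ gates. A binary tree of counters selects the $J_j$-th match with $O(RL)$ gates, since a node at height $h$ needs $O(h)$ gates. The library and the selection of its output take $O(Rs)$ gates. As $LB\le s$, the total is $O(R(s+kL))$. ∎

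### B.2 Two Lemmas for the Lower Bounds

The first lemma says that a short description reveals little about a few randomly selected entries of a table.

**Lemma B.1.** *Let $K=(K_e)$ have independent uniform entries. Let $Y$ take at most $2^D$ values, and let ω be independent of $(K,Y)$. Suppose the set $Q=Q(\omega)$ contains each index with probability at most ρ. Then replacing $K_Q$ by fresh uniform entries changes the law of $(\omega,Y,K_Q)$ by at most $\sqrt{\rho D}$ in total variation.*

*Proof.* Order the indices. For fixed $Q$, the chain rule and independence of the entries give

$$I(K_Q;Y)=\sum_{e\in Q}I\big(K_e;Y,(K_{e'})_{e'\in Q,\,e'<e}\big)\le\sum_{e\in Q}I(K_e;Y,K_{<e}).$$

The terms on the right, summed over all indices, equal $I(K;Y)\le D$. Therefore $I(K_Q;Y\mid\omega)\le\rho D$. This is the KL divergence between the two laws, so Pinsker's inequality finishes the proof. ∎

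Now fix a block, and let $S$ be an initial segment of its positions in the order σ. Define

$$\Lambda=\sum_{i\in S}-\log q(x^i\mid i,\mathbf x^{<_\sigma i})\ge0 .$$

Suppose that $h$ bits of $\mathbf x^S$ are plaintext bits XORed with distinct bits of $G(\kappa)$, at locations determined by $S$. Consider the event

$$\mathcal T=\{\Lambda\le h-\lceil\log\lambda\rceil\}.$$

For a model of size $\mathrm{poly}(\lambda)$, a polynomial-size circuit decides $\mathcal T$ by multiplying the model's outputs. It reads only σ, $S$, $\mathbf x^S$ and the other blocks.

**Lemma B.2.** *Let $q$ be a possibly random any-order model of size $\mathrm{poly}(\lambda)$. Let $V$ consist of $q$, σ, $S$, the other blocks, the $h$ plaintext bits and the remaining bits of $\mathbf x^S$. If the uniform key κ is independent of $V$, then $\Pr[\mathcal T]=o(1)$.*

*Proof.* Condition on $V$ and hardwire it into the test. Replacing $G(\kappa)$ by uniform bits changes the probability by $o(1)$, uniformly in $V$. The $h$ padded bits are now uniform.

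With the other blocks fixed, $2^{-\Lambda}$ is a product of successive conditional probabilities, and hence a probability mass function of $\mathbf x^S$. At most $2^h/\lambda$ values can therefore satisfy $\mathcal T$. Their total probability is at most $1/\lambda$. ∎

In each application, we modify the experiment so that Lemma B.2 applies, while changing $\Pr[\mathcal T]$ by $o(1)$. It follows that $\Lambda>h-\lceil\log\lambda\rceil$ with probability $1-o(1)$ in the original experiment.

### B.3 Proof of Theorem 4.1

**Construction.** Set

$$g=\lfloor\varepsilon k\rfloor,\quad j=\lceil(k+g)/2\rceil,\quad u=j-g,\quad \lambda=\lceil2^{\delta k/2}\rceil,\quad B_0=k2^{3k},\quad N=2^{ck},$$

where the constant integer $c\ge5$ is chosen below. Fix a table of strings $K(T,A)\in\{0,1\}^\lambda$, indexed by the $u$-subsets $T\subset[k]$ and by $A\in[N]$. All blocks use this table. Fix distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_{2^k}$.

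For each block, independently draw a uniform key κ, a uniform address $A\in[N]$, and a uniform polynomial $f$ of degree less than $u$ with coefficients in $\mathbb F_{2^k}^{B_0/k}$. For every $T$, give the members of $T$ random λ-bit shares, uniform subject to their XOR being $\kappa\oplus K(T,A)$. Token $i$ has two parts:

- Its *header* contains $A$ and all shares given to $i$.
- Its *body* is $f(\alpha_i)\oplus G(\kappa)_i$, where $G(\kappa)$ is cut into $k$ strings of $B_0$ bits.

The header has $ck+\binom{k-1}{u-1}\lambda=o(B_0)$ bits. Thus $B=(1+o(1))B_0$, and $LB\le2^{5k}$ for large $k$.

**Fixed orders.** Given σ, let $T$ be the first $u$ positions of a block. Predict these tokens, and all headers, uniformly. Store the row $K(T,\cdot)$. Once $T$ is visible, this row and the shares determine κ. Interpolation then determines $f$, and hence every remaining body. The loss is at most $u/k+o(1)$.

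The bodies in $T$ are jointly uniform, so the entropy is at least $u/k-o(1)$. Both quantities therefore equal $\frac{1-\varepsilon}2+o(1)$.

The table lookup takes $O(N\lambda k)$ gates per block. All other operations have size polynomial in $LB$, with an exponent independent of $c$. Choose $c$ so that they take at most $N$ gates. Then $s=O(LN\lambda)$ suffices for every order and every table.

**Any-order models.** The permitted size is

$$M=s\,2^{(\Phi(\varepsilon)-\delta)k}/L=O\big(N2^{(\Phi(\varepsilon)-\delta/2)k}\big).$$

If no model has size at most $M$, there is nothing to prove. Otherwise, for each table $K$, let $q_K$ be an any-order model of least loss within this size. Draw $K$ and σ uniformly.

Fix a block, and let $S$ be its first $j$ positions. Let $Y$ consist of $q_K$ and all other blocks. It can be described with $D=O(M\log M)+LB$ bits.

If $T\not\subseteq S$, the shares for $T$ visible in $S$ are independent uniform strings. So the headers in $S$ depend on the table only through the entries indexed by

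$$Q=\{(T,A):T\subseteq S\}.$$

This set is determined by $\omega=(\sigma,A)$, which is independent of $(K,Y)$. It contains each index with probability

$$\rho=\frac1N\binom ju\Big/\binom ku=\frac1{N\,C(k,g)}.$$

By (2) and $LB\le N$,

$$\rho D\le2^{-\delta k/2+o(k)}+1/C(k,g)=o(1).$$

Lemma B.1 lets us replace $K_Q$ by fresh uniform strings at a total variation cost of $o(1)$. These strings act as one-time pads on κ. Lemma B.2 then applies with $h=jB_0$.

In the original experiment, therefore, $\mathbb E\Lambda\ge(1-o(1))jB_0$, uniformly over blocks. Summing over blocks, the loss of $q_K$ averaged over $K$ is at least $j/k-o(1)=\frac{1+\varepsilon}2-o(1)$. Some fixed table attains this bound. Since $q_K$ is optimal for that table, the bound holds for every permitted model. ∎

### B.4 Proof of Theorem 4.2

We describe the shared construction first and then specify the hints for each case.

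**Shared construction.** Let $n\to\infty$ and $\lambda=\lceil n^\zeta\rceil$, for a constant $\zeta>0$ chosen below. Partition an index set $U$ into λ color classes whose sizes differ by at most one. Each block has a fresh uniform key $\kappa\in\{0,1\}^\lambda$ and a hint bit $y_e$ for each $e\in U$.

The block begins with a header. For each $e$, the header contains a *group* of $r$ bits, uniform subject to having parity $y_e$. The block ends with the $P$-bit payload

$$Fz\oplus G(\kappa),$$

where $F\in\mathbb F_2^{P\times\lceil aP\rceil}$ is fixed and $z$ is fresh and uniform. The header will have length $o(P)$, so $k=(1+o(1))P$.

Generate σ by giving the positions independent uniform arrival times in $[0,1]$. A group is *complete at time $t$* if all its positions have arrived by then. Groups are complete independently, each with probability $t^r$.

A uniform $v\times w$ binary matrix with $v\le w$ has a left kernel of expected size less than 2. By Jensen's inequality and transposition, a uniform matrix of any shape has expected rank at least $\min(v,w)-1$. We can thus fix $F$ so that the rows arriving by time $a$ have expected rank at least $aP-O(\sqrt P)$. In particular, $\operatorname{rank}F\ge aP-O(\sqrt P)$, and the source has entropy at least $a-o(1)$.

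**From a key decoder to σ-ARMs.** In both cases we will establish the following property.

> (D) With probability $1-o(1)$ over a block's arrival times, there is a polynomial-size circuit, depending on those times, that recovers κ with error probability $o(1/\log k)$ from the header bits arriving by time $a$.

Given (D), predict uniformly on the header and on the payload bits arriving by time $a$. Also predict a later payload bit uniformly if its row of $F$ is outside the span of the earlier rows. Every other payload bit is determined by κ and the earlier payload bits. Compute it using the decoded key, and give that value probability $1-2^{-\lceil\log k\rceil}$. If the times admit no decoder, predict the whole block uniformly.

The expected cost per block is $aP$ for the early payload and $O(\sqrt P)$ for later independent rows. Everything else, including decoding errors, costs $o(k)$. For each σ, keep the best of these circuits among times that induce σ. Their average loss is at most $a+o(1)$, and each has loss at least the entropy. Markov's inequality gives loss $a+o(1)$ for a $1-o(1)$ fraction of orders. The entropy is also $a+o(1)$.

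In left-to-right order, the whole header arrives first, so any decoder from (D) can be used on the entire payload. The cost is at most $\operatorname{rank}F+o(k)=ak+o(k)$ per block.

**From a hidden key to the lower bound.** Let $S$ be the positions of a block that arrive by time $b$. With probability $1-o(1)$, it contains $h=(b+o(1))k$ payload bits. It therefore suffices to prove $\Pr[\mathcal T]=o(1)$, uniformly over blocks. The visible bits of incomplete groups are independent and uniform, so only complete groups matter.

**Case (a).** Put $\theta_0=\log b/\log a$, and choose ζ with

$$\theta+\zeta<(1-2\zeta)\theta_0 .$$

Let $U=[n]$ and $P=n\lceil\log n\rceil^2$. Let $r$ be the largest integer with $a^r\ge n^{2\zeta-1}$. Take $N=2^{\lceil c\log n\rceil}$ for a large constant $c$, and fix a table of bits $K(e,A)$ indexed by $U\times[N]$.

Draw a uniform address $A$, write each of its bits $n$ times in the header, and set

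$$y_e=\kappa_{\mathrm{color}(e)}\oplus K(e,A).$$

The header has $O(n\log n)$ bits, and $L=k=n^{1+o(1)}$.

At time $a$, each color has $\Omega(n^\zeta)$ complete groups in expectation. With probability $1-o(1)$, every color has a complete group and every address bit has a visible copy. Storing one row of $K$ per color then recovers κ exactly. This proves (D) for every table. For large $c$, the resulting σ-ARMs have size at most $s=n^{\zeta+o(1)}N$.

For the lower bound, draw $K$ uniformly, and let $Y=q_K$ be a best any-order model of size at most $L^\theta s$. Its description has $D=n^{\theta+\zeta+o(1)}N$ bits. Let ω consist of the times and $A$, and put

$$Q=\{(e,A):e\text{ is complete at time }b\}.$$

Each index lies in $Q$ with probability $\rho=b^r/N=O(n^{-(1-2\zeta)\theta_0}/N)$. Thus $\rho D=o(1)$.

By Lemma B.1, we may replace $K_Q$ by fresh bits, which makes the visible header independent of κ. Lemma B.2 gives $\Pr[\mathcal T]=o(1)$. The loss of $q_K$ is therefore at least $b-o(1)$ on average, and hence for some fixed table.

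**Case (b).** An *even cover* is a nonempty set of hyperedges that contains every vertex an even number of times. We use the following result.

**Hypergraph Moore bound** ([7], Theorems 2.3 and 3.1). *For each $d\ge3$ there is a constant $C_d$ such that, for integers $2d\le\ell\le n/C_d$, every $d$-uniform hypergraph on $n$ vertices with at least $C_d\,n(n/\ell)^{d/2-1}\log n$ edges has an even cover of size at most $\ell\log n+2$.*

Taking $\ell=\lfloor n^\beta/\log^2n\rfloor$ shows that $n^{\mu_0+o(1)}$ edges force an even cover of size $o(n^\beta)$.

Let $U$ consist of all $d$-subsets of $[n]$, and let $P=n^{d+1}$. Let $r$ be the least integer with $|U|b^r\le n^\mu/2$. The header has $O(n^d\log n)$ bits, and

$$|U|a^r=\Theta(n^\nu),\qquad \nu=d-(d-\mu)\frac{\log a}{\log b}.$$

The hypothesis $a>b^\gamma$ says exactly that $\nu>\mu_0$. Set $\zeta=(\nu-\mu_0)/2$.

For each block, draw fresh bits $(\xi_e)_{e\in U}$ as in (1), with a fresh secret φ. Draw independent uniform bits $\chi_e$, and set

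$$y_e=\xi_e\oplus\kappa_{\mathrm{color}(e)}\,\chi_e .$$

*Decoding at time $a$.* By Chernoff's bound, with probability $1-o(1)$ every color has $\Omega(n^{\mu_0+\zeta})$ complete groups. Apply the Moore bound repeatedly within each color to obtain $\lceil\log^2n\rceil$ edge-disjoint even covers of size $o(n^\beta)$. This is possible because only $o(n)$ edges are removed and $\mu_0>1$. The covers depend only on the arrival times, so the decoder can store them.

The decoder XORs the hints over each cover, and the secret φ cancels. If the color's key bit is 0, the result is 1 with probability $o(1)$. If the key bit is 1, the result is uniform. Given κ, the results for disjoint covers are independent. Comparing their average with $1/4$ recovers all of κ with error probability $\lambda e^{-\Omega(\log^2n)}$. This proves (D).

*Hiding at time $b$.* Fix a polynomial-size any-order model and a block that maximizes $\Pr[\mathcal T]$. We build a distinguisher for Assumption 2. It receives subsets $e_1,\dots,e_m$ with challenge bits and proceeds as follows.

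1. Draw arrival times for $|U|$ unlabeled groups and for all other positions. Abort if more than $m$ of these groups are complete at time $b$, which has probability $o(1)$.
2. Label the complete groups by $e_1,e_2,\dots$ in turn. Label the other groups by a uniform bijection with the remaining elements of $U$.
3. Draw κ, $z$ and the $\chi_e$. Use the challenge bits as $\xi_e$ for the complete groups, and generate $\mathbf x^S$. Generate the other blocks from the source.
4. Accept if $\mathcal T$ holds.

The times matter only through their relative order and the number that are at most $b$. These can be sampled in polynomial time with negligible error.

Apart from the abort, the labeling is a uniform bijection independent of the times. Thus σ and $S$ have the correct law. With challenge bits from (1), the distinguisher reproduces the original experiment up to total variation $o(1)$.

With uniform challenge bits, the visible header is uniform and independent of κ. Lemma B.2 then bounds the acceptance probability by $o(1)$. Assumption 2 transfers this bound to the original experiment, so the loss is at least $b-o(1)$. ∎

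## Appendix C. Limitations

**Scope.** The lower bounds use constructed sources and do not contradict the measurements on text in [1]. The constants in Theorem 3.1 are also too large to explain that experiment at $L=128$. With the example parameters of Assumption 2, the additive gap in Theorem 4.2(b) is at most about $0.012$ bits per token, although the ratio of losses is unbounded. Whether Φ is the optimal exponent for a fixed vocabulary remains open.

**Size and training time.** Our results concern model size. Suppose σ-ARMs could be found from σ and samples in time $T$. Hardwiring suitable samples and coins would give an AoARM of size $\mathrm{poly}(T)$ whose loss is no larger than their average. Under our assumptions, the σ-ARMs of Theorem 4.2(b) therefore exist but cannot be found in polynomial time.

**The need for an assumption.** If #P had polynomial-size circuits, one could compute the conditionals of a single σ-ARM's joint distribution in every order. By the chain rule, this would give a polynomial-size MDM with the same loss, up to rounding. An unconditional version of Theorem 4.2(b) would thus prove a superpolynomial circuit lower bound for #P.
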